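# A Sharp Minimax Threshold for Learning Deep Topic Hierarchies from Long Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many documents are needed to learn the top levels of a deep tree-directed topic model, in the worst case over topics. We assume that all paths have the same length, every internal node has at least two children, and the Dirichlet parameter is known. The topic matrix has least singular value at least $\sigma$, where $\sigma$ is at most an inverse polynomial in the sizes of the tree and the corpus. The document length is at least a polynomial in these sizes, the vocabulary size and $1/\sigma$.

For every sequence of trees with growing depth and top levels of bounded size, and for all positive path probabilities, there is a sharp threshold $m^*$. With $(1-\varepsilon)m^*$ documents, the minimax risk in total variation is asymptotically at least $1/2$. With $(1+\varepsilon)m^*$ documents, a polynomial-time algorithm that is not given the tree recovers the top levels and estimates their topics consistently. For the $b$-ary tree with $I$ equally likely paths, $m^*\sim I/(b-1)$: one document per internal topic. The proofs identify linear dependence among documents with a parking process on the tree. In the $b$-ary case the threshold is the critical point of the Derrida–Retaux recursion.

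## 1 Introduction

Hierarchical topic models place topics at the nodes of a tree and let each document mix the topics along one path (Blei et al., 2010). Chakraborty, Lei and Nguyen (2024), hereafter CLN, formulated a finite version, the *tree-directed topic model*. They asked whether its hierarchy can be learned from unlabelled documents, and at what cost. They proved identifiability by isolating the topic polytopes of the paths one at a time. For a fixed, known tree they also bounded the posterior contraction rate, with an exponent that deteriorates with the depth. They left estimation of the tree and efficient geometric algorithms open.

Isolating one polytope at a time makes no use of the sharing of topics. In a tree with $I$ paths of length $J$, it takes at least $IJ$ documents for each polytope to be spanned by its own documents. Yet every document uses the root topic, so one may hope to learn the top of the hierarchy much sooner. We determine how much sooner, for long documents and in the worst case over topics.

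The answer comes from a parking rule. Start each document at its leaf and move it towards the root until it finds an unoccupied node, where it stops. The number of documents that park equals the rank of the matrix of their word distributions. Documents that overflow a subtree yield linear combinations in which all topics of that subtree cancel, and these combinations expose the topics above it. When there is no overflow, the lower topics can absorb a change in the upper ones.

We work with equal path lengths, at least two children per internal node and a known Dirichlet parameter. The main results concern linearly independent topics. Our contributions are as follows.

- **(i) A sharp threshold for general deep trees** (Theorem 1). For top levels of bounded size, the minimax risk falls from at least $1/2$ to $0$ while the corpus grows by a factor $1+o(1)$. The upper bound needs polynomially long documents. The lower bound needs the parameter class to allow polynomially small singular values.
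- **(ii) Its exact location for regular trees** (Theorem 2). Under the same conditions on document length and singular values, the $b$-ary tree with uniform path probabilities has threshold $I/(b-1)$. Just above it there are fewer documents than topics, and no polytope is spanned by its own documents. Even so, all but the last $\log_bJ+O(1)$ levels of the tree are recovered. Topics at bounded depth are estimated at rate $m^{-1/2}$, where $m$ is the number of documents.
- **(iii) A polynomial-time algorithm attaining the threshold** (Theorem 4). It is given neither the tree, nor the number of topics, nor the path probabilities, nor the paths of the documents.

For infinitely long documents and a fixed number of top levels, the threshold in (ii) is the same when the vocabulary has only $J^3$ words and every $J^3$ topics are independent (Proposition 1).

Section 2 reviews earlier work and introduces parking. Section 3 describes the model and the geometry of a finite corpus. Section 4 states the threshold theorems, Section 5 gives the algorithm, and Section 6 concludes. All proofs are in the Appendix.

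**Notations.** We write $[m]=\{1,\dots,m\}$ and $x^+=\max(x,0)$. The probability simplex in $\mathbb R^V$ is $\Delta^{V-1}$. The Euclidean and operator norms are $\|\cdot\|$, and $d_{\rm TV}$ is total variation distance. For a matrix $G$, the submatrix with rows $A$ and columns $U$ is $G[A,U]$, and $G_A$ keeps all columns. The least nonzero singular value is $s_+(G)$. Gamma variables have unit scale. Constants $C$ depend only on the Dirichlet parameter $\alpha$ and may change between occurrences.

## 2 Preliminaries

### 2.1 Latent Dirichlet allocation and unions of subspaces

For latent Dirichlet allocation (Blei et al., 2003), Anandkumar et al. (2012) recover linearly independent topics from third moments, and Nguyen (2015) proves posterior contraction of the topic polytope. Do et al. (2025) and Nguyen and Ho (2026) obtain identifiability and rates for individual topics without linear independence. These results concern a single polytope. Chakraborty and Nguyen (2026) obtain parametric rates for mixtures of polytope-supported measures observed with convolutional noise. Like CLN, they fix the model and let the sample grow, so they do not determine the sample size at which a large hierarchy becomes learnable.

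Some of our tools have precedents elsewhere. Costeira and Kanade (1998) separate independent subspaces through the linear dependencies of a sample. Sitharam et al. (2014) and Novikov and White (2022) find dictionary elements by intersecting subspaces. The Gamma rescaling in Section 3.2 comes from the work of Anderson et al. (2013) on learning simplices. In our problem the subspaces are dependent, and each may contain fewer sample points than its dimension.

### 2.2 Trees and parking

Let $\mathcal T$ be a directed rooted tree with node set $\mathcal V$, having $K$ nodes and $I$ leaves. We assume the following throughout.

**(A)** Every root-to-leaf path has $J\ge2$ nodes, and every internal node has at least two children.

In particular $2^J\le K+1$. The depth of $v$ is $|v|$, and the root has depth $1$. We write $a\preceq v$ if $a=v$ or $a$ is an ancestor of $v$. Let $\mathcal T_v=\{x:v\preceq x\}$ and $\mathcal T_v^\circ=\mathcal T_v\setminus\{v\}$. A set $U\subseteq\mathcal V$ is *descendant-closed* if $\mathcal T_v\subseteq U$ for all $v\in U$.

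Suppose each document $d\in[m]$ has a root-to-leaf path. Let $D_v$ be the set of documents whose path contains $v$. For $A\subseteq[m]$, let $\mathcal V(A)$ be the union of their paths, and define

$$
X_v(A)=
\begin{cases}
|A\cap D_v|,& v\text{ a leaf},\\[2pt]
\sum_{c\text{ child of }v}\,(X_c(A)-1)^+,&\text{otherwise}.
\end{cases}
\tag{1}
$$

This is the number of documents of $A$ that reach $v$ under the parking rule. It is increasing in $A$, and $v$ ends up occupied exactly when $X_v(A)\ge1$. We write $X_v=X_v([m])$.

On a regular tree with independent arrivals, (1) is the recursion of Collet et al. (1984) and Derrida and Retaux (2014); see also Chen et al. (2019, 2021). For parking on trees and its connection with this recursion, see Goldschmidt and Przykucki (2019) and Hu et al. (2020).

### 2.3 Linear dependence

We use standard matroid terms for a finite family of vectors (Oxley, 2011). A *relation* is the coefficient vector of a vanishing linear combination. The *nullity* is the size of the family minus its rank. A *circuit* is a minimal dependent subfamily.

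The *core* is the union of all circuits. Equivalently, it consists of the elements whose deletion does not lower the rank. Deleting an element of the core lowers the nullity by one, and deleting any other element leaves the circuits unchanged. A family equal to its core is *cyclic*.

The *components* are the parts of the finest partition whose ranks add up to the total rank. For $m$ vectors they can be found from the fundamental circuits of a basis, with $O(m^2)$ rank evaluations. Each component of a cyclic family is cyclic.

## 3 Tree-Directed Topic Models

### 3.1 Model formulation

A topic map $\rho$ assigns a topic $\theta_v\in\Delta^{V-1}$ to each node. Let $\Theta$ be the $K\times V$ matrix with these rows. Fix $\alpha>0$ and positive path probabilities $\pi$. Independently for each $d\in[m]$, draw

$$
\varphi_d\sim\pi,\qquad
\beta_d\sim{\rm Dir}_J(\alpha),\qquad
\eta_d=\sum_{v\in\varphi_d}\beta_{d,|v|}\,\theta_v .
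$$

Document $d$ consists of $n$ independent words from $\eta_d$, with empirical distribution $\hat\eta_d$. We allow $n=\infty$, meaning $\hat\eta_d=\eta_d$. Equal path lengths and known $\alpha$ are also the setting of Section 5 of CLN.

For $V\ge K$ and $0<\sigma\le1$, the parameter class is

$$
\mathfrak R_\sigma=\{\rho:\ \|x^\top\Theta\|\ge\sigma\|x\|\text{ for all }x\in\mathbb R^K\}.
$$

### 3.2 Geometry of a finite corpus

Draw $w_1,\dots,w_m$ independently from ${\rm Gamma}(J\alpha)$, independently of the corpus. Let $Y$ and $\hat Y$ have rows $w_d\eta_d$ and $w_d\hat\eta_d$. Then

$$
Y=G\Theta,\qquad w=G\mathbf 1,\qquad
G_{dv}=w_d\,\beta_{d,|v|}\,1(v\in\varphi_d).
$$

Given the paths, the nonzero entries of $G$ are independent ${\rm Gamma}(\alpha)$ variables. Ranks, cores and nullities of sets of documents refer to the rows of $G$, and we write ${\rm rk}(A)={\rm rank}\,G_A$. For $\rho\in\mathfrak R_\sigma$, the rows of $Y$ have the same relations as those of $G$.

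Let $R_v(A)$ be the space of $q\in\mathbb R^A$ that are supported on $A\cap D_v$ and satisfy $q^\top G[A,\mathcal T_v^\circ]=0$. These are the combinations of documents through $v$ in which all topics below $v$ cancel.

**Lemma 1.** *Fix the paths. Almost surely, the following hold for all $A$, all $v$ and all descendant-closed $U$.*

*(a) $\dim R_v(A)=X_v(A)$, and ${\rm rank}\,G[A,U]=\#\{v\in U:X_v(A)\ge1\}$.*

*(b) If the rows of $G[A,U]$ are cyclic, they span the coordinate space $\mathbb R^{\mathcal V(A)\cap U}$.*

*(c) The nullity of $D_v$ is $(X_v-|v|)^+$.*

By (b), a cyclic set of documents spans the same space as all the topics it uses. In particular, for cyclic $F$,

$$
{\rm rk}_F(A):={\rm rk}(A\cup F)-{\rm rk}(F)={\rm rank}\,G[A,\mathcal V\setminus\mathcal V(F)].
\tag{2}
$$

The next lemma shows that these ranks survive polynomially small perturbations. Put $M=m2^J$, so that $M\le2mK$, and put $\gamma=\min(\alpha,1/2)/8$.

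**Lemma 2.** *Fix the paths, a set $A$ and a descendant-closed $U$ that meets $\mathcal V(A)$. For all $x>0$,*

$$
\mathbb P\big(s_+(G[A,U])\le x\big)\le M^Cx^\gamma .
$$

## 4 Thresholds for Learning

### 4.1 A loss on topic hierarchies

An estimate of the top $r$ levels, where $1\le r\le J-1$, is a rooted tree with a topic at each node. Its loss is

$$
\ell_r=\min_{\iota}\ \max_{|v|\le r}\ d_{\rm TV}(\hat\theta_{\iota(v)},\theta_v),
$$

where $\iota$ ranges over isomorphisms from the top $r$ levels of $\mathcal T$ to the estimated tree. If there is none, $\ell_r=1$. The minimax risk is

$$
\mathcal R_r=\inf\ \sup_{\rho\in\mathfrak R_\sigma}\mathbb E\,\ell_r ,
$$

with the infimum over all randomized estimators, which may use $\mathcal T$, $\pi$ and $\alpha$.

For a sufficiently large constant $C_0=C_0(\alpha)$, consider the conditions

**(L)** $\ n\ge(mK)^{C_0}(V+\sigma^{-2})$;

**(S)** $\ \sigma\le(mK)^{-C_0}$.

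The upper bounds use only (L), and the lower bounds use only (S). Both hold with $\sigma=(mK)^{-C_0}$ and $n$ polynomial in $m$, $K$ and $V$.

### 4.2 Threshold theorems

For a node $c$, let $m_c$ be the least corpus size at which $\mathbb P(X_c\ge1)\ge1/2$. Define

$$
m_r^*=\max_{|u|=r}\ \big(\text{second smallest }m_c\text{ among the children }c\text{ of }u\big),
$$

counting ties with multiplicity. This number depends only on $\mathcal T$, $\pi$ and $r$.

**Theorem 1.** *Fix $\alpha>0$, $r\ge1$ and $\varepsilon\in(0,1)$. Consider any sequence of trees satisfying (A), with $J\to\infty$ and a bounded number of nodes of depth at most $r+1$. Let the positive path probabilities be arbitrary, and let $V\ge K$.*

*(a) If $m\le(1-\varepsilon)m_r^*$ and (S) holds, then $\liminf\mathcal R_r\ge1/2$. This holds for all $n\le\infty$, even if the path of every document is revealed.*

*(b) If $m\ge(1+\varepsilon)m_r^*$ and (L) holds, then $\mathcal R_r\to0$. This is achieved by the polynomial-time algorithm of Section 5, whose only inputs are the corpus, $\alpha$, $J$ and $r$.*

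For regular trees the threshold is explicit, and nearly all levels become learnable at once.

**Theorem 2.** *Fix $\alpha>0$ and $b\ge2$. Let $\mathcal T$ be the complete $b$-ary tree with $I=b^{J-1}$ equally likely paths, and let $V\ge K$. Let $J\to\infty$ and $m/I\to\lambda\in(0,\infty)$.*

*(a) If $\lambda<1/(b-1)$ and (S) holds, then for all $n\le\infty$ not even the root topic can be estimated: $\liminf\mathcal R_1\ge1/2$.*

*(b) Suppose $\lambda>1/(b-1)$ and (L) holds. There is $C_1=C_1(\alpha,b,\lambda)$ with the following property. For $1\le r\le J-\log_bJ-C_1$ and $\rho\in\mathfrak R_\sigma$, there is an event $\mathcal E$, with probability tending to one uniformly in $r$ and $\rho$, on which the algorithm returns the top $r$ levels of $\mathcal T$. Moreover,*

$$
\mathbb E\big[\|\hat\theta_u-\theta_u\|_1\,1_{\mathcal E}\big]\le C_1\,\frac{|u|^{3/2}}{\sqrt{b^{\,J-|u|}}}
\qquad\text{for all }|u|\le r .
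$$

**Remark 1.**

1. The tree has $(I-1)/(b-1)$ internal nodes, so the threshold is one document per internal topic. This is asymptotically $K/b$ documents.
2. The probability that some path carries $J$ documents is at most $I(m/I)^J/J!\to0$. Hence, with high probability, no component polytope is spanned by its own documents. About a fraction $e^{-\lambda}$ of the paths is never visited.
3. About $\lambda b^{J-|u|}$ documents pass through $u$. The rate in (b) is parametric in this number, up to the factor $|u|^{3/2}$, and its constant does not involve $\sigma$. For comparison, the bound of CLN has exponent $1/\{2[(1\vee\alpha)J-1]\}$, although it does not require linear independence.
4. A bounded number of levels below those covered by (b), the coupon collector bound shows that with high probability some node is visited by no document.

The location of the threshold does not depend on having $V\ge K$.

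**Proposition 1.** *In the setting of Theorem 2, fix $r$ and take $n=\infty$. Replace $V\ge K$ by $V\ge J^3$, and replace $\mathfrak R_\sigma$ by the class of topic maps in which every $J^3$ topics are linearly independent. The minimax risk tends to $0$ if $\lambda>1/(b-1)$, and its lower limit is at least $1/2$ if $\lambda<1/(b-1)$.*

The estimator used for Proposition 1 does not run in polynomial time.

### 4.3 The lower bound and the parking transition

The impossibility statements follow from a finite-sample bound.

**Theorem 3.** *Assume (A), (S) and $V\ge K$. Let $|u|=r\le J-1$, let $c^*$ be a child of $u$, and put*

$$
p=\mathbb P\big(X_c=0\text{ for every child }c\ne c^*\text{ of }u\big).
$$

*Then $\mathcal R_r\ge p/2-C/K$ for all $n\le\infty$, even if the paths are revealed.*

*Proof sketch.* Give the children of $u$ nearly the same topic, and exchange this topic with that of $u$. By symmetry of the Dirichlet law, the documents through $c^*$ are unaffected. Those through the other children move slightly. If they all park below those children, the movement can be reproduced exactly by a small shift of deeper topics. Under a diffuse prior on the deeper topics, such a shift is undetectable.

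**Remark 2.**

1. In this construction the topics to be estimated have almost disjoint supports. The near coincidences occur below level $r$. The theorem makes no claim about classes in which all topics are separated by a constant.
2. The same construction gives risk at least $1/2-o(1)$ whenever $K\to\infty$ and $mn\sigma K^7\to0$, whatever the value of $p$. So a polynomial dependence on $1/\sigma$ in (L) is necessary.

It remains to understand when documents overflow. The transition is sharp on every deep tree.

**Lemma 3.** *Fix $\varepsilon\in(0,1)$, and consider any sequence of trees, path probabilities and nodes $c$ with $h=J-|c|\to\infty$. If $m\le(1-\varepsilon)m_c$, then $\mathbb P(X_c=0)\to1$. If $m\ge(1+\varepsilon)m_c$, then $\mathbb P(X_c\ge\sqrt h)\to1$.*

The reason is that every relevant circuit has more than $h$ elements. Large minimum distance has a similar effect on the erasure threshold of a linear code (Tillich and Zémor, 2000). We give a direct proof that allows arbitrary path probabilities.

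For the regular tree, let $O_0\sim{\rm Poisson}(\lambda/b)$ and

$$
O_{h+1}=\big(O_h^{(1)}+\dots+O_h^{(b)}-1\big)^+,
$$

where the $O_h^{(i)}$ are independent copies of $O_h$. If the corpus size is ${\rm Poisson}(\lambda I)$, then $(X_v-1)^+$ has the law of $O_{J-|v|+1}$.

**Lemma 4.** *If $\lambda<1/(b-1)$, then $\mathbb P(O_h\ge1)\to0$. If $\lambda>1/(b-1)$, there is $\kappa=\kappa(b,\lambda)>0$ such that $\mathbb P(O_h\le\kappa b^h)\le e^{-\kappa b^h}$ for all large $h$.*

The critical value in Lemma 4 is the Poisson case of the criterion of Collet et al. (1984). For completeness, Appendix C includes the known generating-function argument; see Chen et al. (2019, 2021).

## 5 Inference algorithm

Call a node $v$ *heavy* if $X_v>|v|$, and let $Z_v$ be the core of $D_v$. By Lemma 1(c), $v$ is heavy exactly when $Z_v\ne\emptyset$. The algorithm represents a node $v$ by the set $Z_v$.

**Ranks.** Draw $w$ and form $\hat Y$. Evaluate ${\rm rk}(A)$ as the number of singular values of $\hat Y_A$ exceeding $\tau=M/\sqrt n$. All choices below are made in a fixed order. If a step is undefined, the output is arbitrary.

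**The tree.** Start with the core of $[m]$ as the root. Level by level, split each node $u$ of depth at most $r$ as follows. Take $F=\emptyset$ if $u$ is the root, and otherwise take $F=Z_{u'}$ for a sibling $u'$ already found.

1. Choose a basis $B$ of $Z_u$ for the rank function ${\rm rk}_F$.
2. For all $d,d',f\in Z_u$, not necessarily distinct, let $F'$ be the core of $(F\cup B\cup\{d,d'\})\setminus\{f\}$. If $F'\ne F$, link any two documents that lie in the same component of $Z_u$ under ${\rm rk}_{F'}$.
3. For each connected class of the resulting graph whose core is nonempty, create a child of $u$ represented by that core.

**Lemma 5.** *Suppose the ranks are exact, $u$ has at least two heavy children, and $F$ is as above. The splitting step returns exactly the sets $Z_c$ for the heavy children $c$ of $u$.*

**The topics.** Let $S_u=\sum_{a\preceq u}\theta_a$. The next lemma estimates $S_u$ without estimating any topic below $u$.

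**Lemma 6.** *Fix the paths and a set $A\subseteq D_u$ with $k=X_u(A)\ge1$. Let $P$ be the orthogonal projector onto $R_u(A)$, and put*

$$
\tilde S_u=|u|\,\frac{Y_A^\top Pw_A}{\|Pw_A\|^2}.
\tag{3}
$$

*For every topic map, $\mathbb E\min\{1,\|\tilde S_u-S_u\|_1\}\le C|u|^{3/2}/\sqrt k$. If $u$ is the root, then $\tilde S_u=\theta_u$ almost surely.*

For each $u$ of depth at most $r$, the algorithm evaluates (3) as follows.

4. Among the sets representing children of $u$, let $A$ have the largest nullity and let $A'$ be another. Put $k=|A|-{\rm rk}(A)+|u|$.
5. Let $\hat Q$ project onto the orthogonal complement of the leading ${\rm rk}(A\cup A')$ left singular vectors of $\hat Y_{A\cup A'}$. Let $\hat P$ project onto the leading $k$ left singular vectors of the row block $\hat Q_A$.
6. Define $\hat S_u$ by (3), with $\hat Y,\hat P$ in place of $Y,P$. Let $\hat\theta_u$ be an $\ell_1$-nearest point of $\Delta^{V-1}$ to $\hat S_u-\hat S_{{\rm parent}(u)}$, where the second term is zero for the root.

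The output consists of the nodes of depth at most $r$ with these topics. The sets at each level are disjoint, so the algorithm performs $O(m^6J)$ singular value decompositions of matrices with at most $m$ rows. It therefore runs in polynomial time in the real-number model of numerical linear algebra.

**Theorem 4.** *Assume (A) and (L), and let $\rho\in\mathfrak R_\sigma$. Fix paths for which every node of depth $r$ has at least two heavy children. For $|u|\le r$, put $k_u=\max_cX_c-1$, the maximum being over children of $u$. There is an event $\mathcal E$ of probability at least $1-C/M$ on which the algorithm returns the top $r$ levels of $\mathcal T$, and*

$$
\mathbb E\big[\|\hat\theta_u-\theta_u\|_1\,1_{\mathcal E}\big]\le C\,|u|^{3/2}/\sqrt{k_u}
\qquad\text{for all }|u|\le r.
$$

*On $\mathcal E$, the $\ell_1$ error of the root topic is at most $M^C\sqrt{(V+\sigma^{-2})/n}$.*

**Remark 3.** The overflow $k_u$ plays the role of the sample size in this bound. For the root, the error on $\mathcal E$ vanishes as the documents lengthen, with their number held fixed.

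## 6 Conclusion

For long documents, and in the worst case over polynomially conditioned topics, parking decides when the top of a deep hierarchy becomes learnable. Every node of the last level sought must have two children that are reached by overflow from below. This gives a sharp threshold on general trees, and one document per internal topic on regular trees with uniform paths.

Several questions remain. We have not optimized the exponent in (L), and we do not know how the required corpus size changes as documents become short. We do not claim that the estimation rate above the threshold is optimal. Unknown $\alpha$ and unequal path lengths are also untreated.

## References

Anandkumar, A., Foster, D., Hsu, D., Kakade, S. and Liu, Y.-K. (2012). A spectral algorithm for latent Dirichlet allocation. *NeurIPS*.

Anderson, J., Goyal, N. and Rademacher, L. (2013). Efficient learning of simplices. *COLT*.

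Blei, D., Griffiths, T. and Jordan, M. (2010). The nested Chinese restaurant process and Bayesian nonparametric inference of topic hierarchies. *J. ACM* 57.

Blei, D., Ng, A. and Jordan, M. (2003). Latent Dirichlet allocation. *J. Mach. Learn. Res.* 3.

Chakraborty, S., Lei, R. and Nguyen, X. (2024). Learning topic hierarchies by tree-directed latent variable models. arXiv:2408.14327.

Chakraborty, S. and Nguyen, X. (2026). Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236.

Chen, X., Dagard, V., Derrida, B., Hu, Y., Lifshits, M. and Shi, Z. (2021). The Derrida–Retaux conjecture on recursive models. *Ann. Probab.* 49.

Chen, X., Derrida, B., Hu, Y., Lifshits, M. and Shi, Z. (2019). A max-type recursive model: some properties and open questions. In *Sojourns in Probability Theory and Statistical Physics III*. Springer.

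Collet, P., Eckmann, J.-P., Glaser, V. and Martin, A. (1984). Study of the iterations of a mapping associated to a spin glass model. *Comm. Math. Phys.* 94.

Costeira, J. and Kanade, T. (1998). A multibody factorization method for independently moving objects. *Int. J. Comput. Vis.* 29.

Derrida, B. and Retaux, M. (2014). The depinning transition in presence of disorder: a toy model. *J. Stat. Phys.* 156.

Do, D., Chakraborty, S., Terhorst, J. and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* 71B.

Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5.

Goldschmidt, C. and Przykucki, M. (2019). Parking on a random tree. *Combin. Probab. Comput.* 28.

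Hu, Y., Mallein, B. and Pain, M. (2020). An exactly solvable continuous-time Derrida–Retaux model. *Comm. Math. Phys.* 375.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Nguyen, V. and Ho, N. (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

Nguyen, X. (2015). Posterior contraction of the population polytope in finite admixture models. *Bernoulli* 21.

Novikov, A. and White, S. (2022). Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855.

Oxley, J. (2011). *Matroid Theory*, 2nd ed. Oxford University Press.

Sitharam, M., Tarifi, M. and Wang, M. (2014). An incidence geometry approach to dictionary learning. arXiv:1402.7344.

Tillich, J.-P. and Zémor, G. (2000). Discrete isoperimetric inequalities and the probability of a decoding error. *Combin. Probab. Comput.* 9.

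## Appendix A. Proofs in Section 3

Fix the paths and a set $A$. Let $g_v\in\mathbb R^A$ be column $v$ of $G_A$, and let $P_v$ be the orthogonal projector onto $R_v=R_v(A)$. The column $g_v$ is supported on $A\cap D_v$, and $P_v$ depends only on the columns in $\mathcal T_v^\circ$.

### A.1 Proof of Lemma 1

The rank formula is an instance of the equality between generic rank and matching number (Edmonds, 1967). We give a direct proof, which is reused for Lemma 2.

(a) For a leaf, $R_v=\mathbb R^{A\cap D_v}$. For any other node,

$$
R_v=\bigoplus_{c\text{ child of }v}(R_c\cap g_c^\perp).
$$

The vector $g_c$ has a density on $\mathbb R^{A\cap D_c}$ and is independent of $R_c$. So almost surely $P_cg_c\ne0$ whenever $R_c\ne0$. The dimensions therefore satisfy (1).

Apply Gram–Schmidt orthogonalization to the columns in $U$, in order of decreasing depth. Columns at incomparable nodes have disjoint supports, so the residual of $g_v$ is $p_v=P_vg_v$. This is nonzero exactly when $X_v(A)\ge1$, which gives the rank formula.

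(b) Suppose $v\in\mathcal V(A)\cap U$ has $X_v(A)=0$. The restriction to $A\cap D_v$ of any relation of $G[A,U]$ lies in $R_v=0$. The nonempty set $A\cap D_v$ then meets no circuit, a contradiction. By (a), the rank is therefore $|\mathcal V(A)\cap U|$, which is the number of nonzero columns.

(c) By (a), the nullity of $D_v$ is the number of its documents that fail to park when no other documents are present. Exactly $X_v$ of them reach $v$, and there are $|v|$ places from $v$ up to the root. ∎

### A.2 Projections of Gamma vectors

**Lemma 7.** *Let $g$ have independent ${\rm Gamma}(\alpha')$ entries with $\alpha'\ge\alpha$, and let $P$ be a fixed orthogonal projector of rank $k\ge1$. Put*

$$
\mu^2=\mathbb E\|Pg\|^2=\alpha'k+\alpha'^2\|P\mathbf 1\|^2.
$$

*(a) $\mathbb P(\|Pg\|\le\mu/2)\le C\alpha'/\mu^2\le C/k$.*

*(b) $\mathbb P(\|Pg\|\le x)\le Cx^{8\gamma}$ for all $x>0$.*

*(c) If $\alpha'=\alpha$, then $\mathbb E(\mu/\|Pg\|)^{2\gamma}\le C$.*

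*Proof.* (a) Write $g=\alpha'\mathbf 1+\sqrt{\alpha'}z$. The entries of $z$ are independent and standardized, with fourth moment at most $3+6/\alpha$. Hence ${\rm Var}(z^\top Pz)\le(2+6/\alpha)k$, and

$$
{\rm Var}\|Pg\|^2\le8\alpha'^3\|P\mathbf 1\|^2+2\alpha'^2(2+6/\alpha)k\le C\alpha'\mu^2 .
$$

Chebyshev's inequality gives (a).

(b) For a unit vector $q$ in the range of $P$ and $s>0$,

$$
|\mathbb Ee^{is\langle q,g\rangle}|=\prod_d(1+s^2q_d^2)^{-\alpha'/2}\le(1+s^2)^{-\alpha/2}\le s^{-8\gamma}.
$$

Esseen's (1966) inequality states that $\mathbb P(|Z|\le x)\le Cx\int_0^{1/x}|\mathbb Ee^{isZ}|\,ds$ for any real random variable $Z$. Since $8\gamma\le1/2$ and $\|Pg\|\ge|\langle q,g\rangle|$, this gives (b).

(c) Let $x\le1/2$. Use (a) if $\mu\ge x^{-1/2}$, and (b) otherwise. In both cases $\mathbb P(\|Pg\|\le x\mu)\le Cx^{4\gamma}$. Integrating this tail bound gives (c). ∎

### A.3 Proof of Lemma 2

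Let $U_0$ be the set of occupied nodes of $U$, so that $1\le|U_0|\le m$. The matrix $G[A,U_0]$ has full column rank and the same column space as $G[A,U]$. Hence $s_+(G[A,U])\ge s_+(G[A,U_0])$.

The orthogonalization in A.1 gives $G[A,U_0]=Q\Lambda({\rm Id}+\Omega)$. Here $Q$ has orthonormal columns and $\Lambda={\rm diag}(\|p_v\|)$. The entry $\Omega_{va}$ vanishes unless $a$ is a strict ancestor of $v$, in which case

$$
|\Omega_{va}|=\frac{|\langle p_v,g_a\rangle|}{\|p_v\|^2}\le\frac{\|P_vg_a\|}{\|P_vg_v\|}.
$$

Expand $({\rm Id}+\Omega)^{-1}$ as a finite geometric series, and bound the operator norm by the sum of the absolute entries. This gives

$$
\frac1{s_+(G[A,U])}\le\sum_{v_0,\dots,v_l}\frac{|\Omega_{v_0v_1}\cdots\Omega_{v_{l-1}v_l}|}{\|p_{v_l}\|}.
\tag{4}
$$

The sum is over chains in $U_0$, with $l\ge0$, in which each node is a strict ancestor of the previous one. There are at most $M$ chains.

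Let $\mu_v^2=\alpha\dim R_v+\alpha^2\|P_v\mathbf 1\|^2$, which is at least $\alpha$ for $v\in U_0$. The term of a chain in (4) is at most $\alpha^{-1/2}\prod_{i=0}^l\chi_i$, where

$$
\chi_i=\frac{\mu_{v_i}}{\|P_{v_i}g_{v_i}\|}\cdot\frac{\|P_{v_{i-1}}g_{v_i}\|}{\mu_{v_{i-1}}},
$$

and the second factor is omitted for $i=0$.

Condition on the columns in $\mathcal T_{v_i}^\circ$. This fixes $\chi_0,\dots,\chi_{i-1}$ and both projectors. The entries of $g_{v_i}$ on $A\cap D_{v_i}$ remain independent ${\rm Gamma}(\alpha)$ variables, so the second factor has conditional second moment one. By Cauchy–Schwarz and Lemma 7(c), the conditional mean of $\chi_i^\gamma$ is at most $C$.

Apply this for $i=l,l-1,\dots,0$, and use the subadditivity of $x\mapsto x^\gamma$ in (4). We obtain

$$
\mathbb E\,s_+(G[A,U])^{-\gamma}\le M\alpha^{-\gamma/2}C^J\le M^{C},
$$

because $2^J\le M$. Markov's inequality completes the proof. ∎

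## Appendix B. Proofs in Section 5

### B.1 Proof of Lemma 5

The set $F$ is cyclic. Also, $\mathcal V(F)$ contains all strict ancestors of $u$ and no node of $\mathcal T_u$. By (2), ${\rm rk}_F$ on $Z_u$ is the rank function of the rows of $G[Z_u,\mathcal T_u]$. For a child $c$, put $A_c=Z_u\cap D_c$. We show that the connected classes are the nonempty sets $A_c$.

*Step 1: documents under different children are never linked.* Each $F'$ is cyclic and contains $F$. If $F'\ne F$, it contains a document of $D_u$, so $\mathcal V(F')$ contains $u$ and all its ancestors. After the columns in $\mathcal V(F')$ are deleted, rows under different children have disjoint supports. By (2), each component under ${\rm rk}_{F'}$ lies within a single $A_c$.

*Step 2: for each heavy child $c'$, some $F'$ satisfies $\emptyset\ne F'\setminus F\subseteq D_{c'}$.* In this step, dependence refers to ${\rm rk}_F$. The rows in $B$ span those of $G[Z_u,\mathcal T_u]$. Restricting to the columns in $\mathcal T_{c'}$ gives

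$$
{\rm rank}\,G[A_{c'},\mathcal T_{c'}]\le|B\cap A_{c'}|.
$$

Restoring column $u$ gives ${\rm rk}_F(A_{c'})\le|B\cap A_{c'}|+1$. Also, $A_{c'}$ is dependent, since it contains $Z_{c'}\ne\emptyset$.

If $A_{c'}\setminus B$ has at least two elements, let $d,d'$ be two of them. Otherwise let $d=d'$ be its only element. In both cases $(B\cap A_{c'})\cup\{d,d'\}$ contains a circuit $\Gamma$.

The set $B\cup\{d,d'\}$ has nullity one or two. If the nullity is two, choose $f\notin\Gamma$ in another of its circuits. If it is one, choose any $f\in Z_u\setminus D_{c'}$, which exists because $u$ has another heavy child. Then $\Gamma$ is the only circuit of $(B\cup\{d,d'\})\setminus\{f\}$. By the rank characterization of the core, $F'=F\cup\Gamma$.

*Step 3: each nonempty $A_c$ is linked together.* Choose a heavy child $c'\ne c$ and take $F'$ from Step 2. Then $\mathcal V(F')$ misses $\mathcal T_c$. So under ${\rm rk}_{F'}$, the family $A_c$ is a direct summand given by the rows of $G[A_c,\mathcal T_c]$.

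These rows are cyclic, because $Z_u$ is cyclic and every relation of $G_{Z_u}$ restricts to a relation among them. By Lemma 1(b), the span of each of their components contains the coordinate vector at $c$. Distinct components have independent spans, so there is only one component.

Finally, $Z_c\subseteq A_c\subseteq D_c$, so the core of $A_c$ is $Z_c$. ∎

### B.2 Proof of Lemma 6

Put $j=|u|$ and $t=\sum_{a\preceq u}g_a$. Condition on $P$, which is independent of these $j$ columns. The entries of $t$ are independent ${\rm Gamma}(j\alpha)$ variables. The projector $P$ annihilates every other column of $G_A$. Hence $Pw_A=Pt$, and

$$
\tilde S_u-S_u=\sum_{a\preceq u}\frac{\langle jg_a-t,Pt\rangle}{\|Pt\|^2}\,\theta_a .
\tag{5}
$$

This is zero when $j=1$.

Let $j\ge2$ and fix $a\preceq u$. Write $(g_a)_d=t_d\zeta_d$. The $\zeta_d$ are independent ${\rm Beta}(\alpha,(j-1)\alpha)$ variables, independent of $t$. The variable $j\zeta_d-1$ has mean zero and variance $(j-1)/(j\alpha+1)\le1/\alpha$. With $\mu^2=\mathbb E\|Pt\|^2\ge j\alpha k$,

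$$
\mathbb E\langle jg_a-t,Pt\rangle^2
\le\frac1\alpha\sum_d\mathbb E\big[t_d^2(Pt)_d^2\big]
\le\frac1\alpha\sum_d\big(\mathbb Et_d^4\big)^{1/2}\big(\mathbb E(Pt)_d^4\big)^{1/2}
\le Cj^2\mu^2 .
$$

For the last step, $\mathbb Et_d^4\le Cj^4$. Also, $(Pt)_d$ is a linear form in independent variables of kurtosis at most $3+6/\alpha$, so its $L^4$ norm is at most $C$ times its $L^2$ norm.

Now split according to whether $\|Pt\|\le\mu/2$. By (5), Lemma 7(a) and $\|\theta_a\|_1=1$,

$$
\mathbb E\min\{1,\|\tilde S_u-S_u\|_1\}\le\frac Ck+\frac{Cj^2}{\mu}\le\frac{Cj^{3/2}}{\sqrt k}.\qquad∎
$$

### B.3 Proof of Theorem 4

*Step 1: the run with exact ranks.* Ancestors of heavy nodes are heavy. By (A) and the hypothesis, every node of depth at most $r$ is therefore heavy and has at least two heavy children. By Lemma 5, the run with exact ranks finds all these nodes and their heavy children.

By Lemma 1(a), the ranks are almost surely functions of the paths. So the sets queried in this run form a deterministic list of at most $CM^6$ sets. We include in it the sets $A$, $A'$ and $A\cup A'$ of steps 4 and 5.

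For a node $u$, write $A=Z_c$ and $A'=Z_{c'}$. Let $Q$ be the projector onto the relations of $G_{A\cup A'}$. The column space of $Q_A$ consists of the restrictions of these relations to $A$. The rows of $G_{A'}$ span $\mathbb R^{\mathcal V(A')}$, so this column space is $R_u(A)$. By Lemma 1, its dimension is

$$
|A|-\big(|\mathcal V(A)|-|u|\big)=|A|-{\rm rk}(A)+|u|=X_c-1=k_u .
$$

Let $P$ be the projector onto it.

*Step 2: a good event.* We have $\mathbb E\|w\|^2\le CmJ^2\le CM$. Since $\mathbb E\|\hat\eta_d-\eta_d\|^2\le1/n$, we also have $\mathbb E\|\hat Y-Y\|^2\le CM/n$. Put $\delta=M^{-C_2}$, and let $\mathcal E$ be the event that:

- $\|w\|\le M$ and $\|\hat Y-Y\|\le\tau$;
- $s_+(G_E)\ge\delta$ for every nonempty set $E$ in the list;
- $\|Pw_A\|\ge\delta$ for every $u$ of depth at most $r$.

Recall that $Pw_A=Pt$ in the notation of B.2. By Markov's inequality, Lemma 2 and Lemma 7(b), we have $\mathbb P(\mathcal E)\ge1-C/M$ for a large enough $C_2=C_2(\alpha)$.

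On $\mathcal E$, each nonempty listed set satisfies $s_+(Y_E)\ge\sigma s_+(G_E)\ge\sigma\delta$. Condition (L) gives $\sigma\delta>2\tau$. By Weyl's inequality, every listed rank is evaluated correctly. By induction over the queries, the algorithm makes the same choices as the exact run and returns the correct tree.

*Step 3: stability of the topic estimates.* We use the following fact. Suppose $W$ has rank $k$ and $\|\hat W-W\|\le x$. Let $\Pi$ and $\hat\Pi$ project onto their leading $k$ left singular vectors. Then

$$
\|\hat\Pi-\Pi\|=\|({\rm Id}-\hat\Pi)\Pi\|\le2x/s_+(W),
$$

because $\|({\rm Id}-\hat\Pi)W\|\le2x$. Applied to $Y_{A\cup A'}$, it gives $\|\hat Q-Q\|\le2\tau/(\sigma\delta)$ on $\mathcal E$.

Every $q\in R_u(A)$ extends to a relation $(q,q')$ with

$$
\|q'\|\le\|G_A\|\,\|q\|/s_+(G_{A'})\le M\|q\|/\delta,
$$

where we used $\|G\|\le\|w\|$. Thus $s_+(Q_A)\ge\delta/(2M)$. A second application of the fact gives $\|\hat P-P\|\le8M\tau/(\sigma\delta^2)$.

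By (L), it follows that $\|\hat Pw_A\|\ge\delta/2$. Put $z=Pw_A/\|Pw_A\|^2$, and define $\hat z$ likewise. Then $\|\hat z\|\le2/\delta$ and

$$
\|\hat z-z\|=\frac{\|\hat Pw_A-Pw_A\|}{\|\hat Pw_A\|\,\|Pw_A\|}\le\frac{16M^2\tau}{\sigma\delta^4}.
$$

Since $\|Y_A^\top y\|_1\le\|w\|\,\|y\|$ for all $y$,

$$
\|\hat S_u-\tilde S_u\|_1\le J\Big(\frac{2\sqrt V\,\tau}{\delta}+\frac{16M^3\tau}{\sigma\delta^4}\Big)\le M^C\sqrt{\frac{V+\sigma^{-2}}n}\le\frac1M .
\tag{6}
$$

The last inequality is (L).

*Step 4: conclusion.* Taking a nearest point of the simplex at most doubles the $\ell_1$ error, and the resulting error is at most $2$. Also, $k_u\ge2$ and

$$
k_{{\rm parent}(u)}\ge X_u-1\ge k_u-1\ge k_u/2 .
$$

Apply Lemma 6 and (6) to $u$ and to its parent, and use $1/M\le k_u^{-1/2}$. This proves the bound in expectation. For the root, $\tilde S_u=\theta_u$, so (6) gives the last assertion. ∎

## Appendix C. Proofs in Section 4

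### C.1 Proof of Theorem 3

The documents can be simulated from the $\eta_d$. We may therefore assume that the estimator observes the paths and all the $\eta_d$.

*Step 1: two priors.* Use only $K$ words, indexed by the nodes, and let $\mathbf e_v$ be the point mass at word $v$. Let $\xi_v$, $v\in\mathcal V$, be independent and uniform on $\Delta^{K-1}$. For $\delta\in(0,1)$, the prior $\Pi_0$ is given by

$$
\theta_v=
\begin{cases}
(1-\delta)\mathbf e_v+\delta\xi_v,&|v|\le r,\\
(1-\delta)\mathbf e_{c^*}+\delta\xi_v,&v\text{ a child of }u,\\
\xi_v,&\text{otherwise}.
\end{cases}
$$

The prior $\Pi_1$ is the same with $\mathbf e_u$ and $\mathbf e_{c^*}$ exchanged.

*Step 2: the two laws of the data are close.* Couple the experiments as follows. Use the same paths, exchange $\xi_u$ with $\xi_{c^*}$, and exchange $\beta_{d,r}$ with $\beta_{d,r+1}$ for every $d\in D_u$. These operations preserve the laws of $\xi$ and $\beta$. Let $\eta$ and $\eta'$ be the resulting data.

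Put $A=D_u\setminus D_{c^*}$. Then $\eta_d'=\eta_d$ for $d\notin A$. For $d\in D_c$, where $c\ne c^*$ is a child of $u$,

$$
\eta_d'-\eta_d=\delta\big[\beta_{d,r+1}(\xi_{c^*}-\xi_c)+\beta_{d,r}(\xi_c-\xi_u)\big].
\tag{7}
$$

This vector has coordinate sum zero and $\ell_1$ norm at most $2\delta$.

Let $U=\bigcup_{c\ne c^*}\mathcal T_c^\circ$, and let $H={\rm diag}(w_A)^{-1}G[A,U]$ be the corresponding matrix of Dirichlet weights. Consider the event, of probability $p$, that $X_c=0$ for all children $c\ne c^*$. If $A$ is empty, then $\eta'=\eta$. Otherwise $H$ has full row rank, by Lemma 1(a). By Lemma 2 and $\mathbb E\|w\|^2\le CM$, its pseudoinverse satisfies $\|H^+\|\le(mK)^C$ outside an event of probability $C/K$.

Put $\Xi=H^+(\eta'-\eta)_A$. Its rows have sum zero, and

$$
\sum_{v\in U}\|\Xi_v\|_1\le2\delta mK\|H^+\|.
$$

By (7), $\Xi$ does not depend on $\xi_U=(\xi_v)_{v\in U}$. Condition on all the variables other than $\xi_U$. Then $\eta$ is an affine function of $\xi_U$, and $\eta'$ is the same function evaluated at $\xi_U+\Xi$.

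For a vector $x$ with sum zero, the total variation distance between the uniform law on $\Delta^{K-1}$ and its translate by $x$ is

$$
1-\big((1-\|x\|_1/2)^+\big)^{K-1}\le K\|x\|_1/2 .
$$

Summing over $v\in U$ and averaging over the conditioning, the two laws $\mathbb Q_0,\mathbb Q_1$ of the data satisfy

$$
d_{\rm TV}(\mathbb Q_0,\mathbb Q_1)\le1-p+C/K+\delta(mK)^{C_3}
$$

for some $C_3=C_3(\alpha)$. Choose $\delta=(mK)^{-C_3-1}$.

*Step 3: the priors nearly lie in $\mathfrak R_\sigma$.* Each row of $\Theta$ has the form $(1-\delta')\mathbf e_i+\delta'\xi$ with $\delta'\in\{\delta,1\}$. Condition on the other rows, and let $\nu\in\mathbb R^K$ be a unit vector orthogonal to them. The distance of the row from their span is at least $|\langle\nu',\xi\rangle|$, where

$$
\nu'=\delta'\nu+(1-\delta')\nu_i\mathbf 1 .
$$

Since $\nu_i'=\nu_i$, we have $\delta'\|\nu\|_\infty\le2\|\nu'\|_\infty$. Hence $\|\nu'\|_\infty\ge\delta/(2\sqrt K)$.

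Write $\xi=z/\|z\|_1$, where $z$ has independent standard exponential entries. The variable $\langle\nu',z\rangle$ has density at most $1/\|\nu'\|_\infty$. Therefore

$$
\mathbb P\big(|\langle\nu',\xi\rangle|\le\delta K^{-6}\big)
\le\mathbb P(\|z\|_1>K^3)+\frac{2\delta K^{-3}}{\|\nu'\|_\infty}\le5K^{-2}.
$$

The least singular value of $\Theta$ is at least $K^{-1/2}$ times the least of these $K$ distances. It is thus at least $\delta K^{-7}$ with probability at least $1-5/K$. Under (S), both priors give $\mathfrak R_\sigma$ at least this probability.

*Step 4: the risk.* Let $y\in[0,1]$ be the largest mass that any estimated topic gives to the word $c^*$. Under $\Pi_0$, every topic of depth at most $r$ gives this word mass at most $\delta$, so $\ell_r\ge y-\delta$. Under $\Pi_1$, the topic $\theta_u$ gives it mass at least $1-\delta$, so $\ell_r\ge1-\delta-y$.

The two Bayes risks therefore sum to at least $1-2\delta-d_{\rm TV}(\mathbb Q_0,\mathbb Q_1)\ge p-C/K$. Since $\ell_r\le1$, Step 3 gives $\mathcal R_r\ge p/2-C/K$. ∎

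For the second part of Remark 2, take $\delta=\sigma K^7$. By (7), the laws of the two corpora of $n$-word documents are within $mn\delta$ in total variation. Steps 3 and 4 are unchanged.

### C.2 Proof of Lemma 3

For $A\subseteq D_c$, the number $X_c(A)$ is the nullity of the rows of $G[A,\mathcal T_c^\circ]$. In this proof, circuits and cores refer to these rows. They are determined by the paths.

If $X_c(A)\ge1$, then by (1) there is a chain from a child of $c$ to a leaf along which $X_v(A)\ge2$. So $A$ has rank at least $h$. Every circuit therefore has more than $h$ elements.

Let documents arrive at the times of a unit-rate Poisson process, with independent paths. Let $T_k$ be the first time at which $X_c=k$. It is finite, since the nullity increases by steps of at most one and the rank is at most $K$.

*Step 1: the gaps between the $T_k$.* Just before $T_{k+1}$, the documents through $c$ have nullity $k$. Let $s_k>h$ be the size of their core. Then $T_k$ is the last arrival time among the members of this core.

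Whether an arrival at time $t$ is the arrival at $T_{k+1}$ depends only on its path and on the multiset of earlier paths. So, given $T_{k+1}$ and that multiset, the earlier arrival times are independent and uniform on $(0,T_{k+1})$. It follows that $\log(T_{k+1}/T_k)$ is conditionally exponential with rate $s_k$. In particular,

$$
\mathbb E\log(T_k/T_1)\le\frac{k-1}h,
\qquad
\mathbb E\big[s_1\log^2(T_2/T_1)\big]=\mathbb E\,\frac2{s_1}\le\frac2h .
\tag{8}
$$

*Step 2: concentration of $T_1$.* For a square-integrable function $\Phi$ of a Poisson process $\omega$, the Poincaré inequality and the Mecke equation (Last and Penrose, 2017, Theorems 18.7 and 4.1) give

$$
{\rm Var}\,\Phi\le\mathbb E\sum_{x\in\omega}\big(\Phi(\omega\setminus\{x\})-\Phi(\omega)\big)^2 .
$$

Take $\Phi=\log T_1$. It is square-integrable, because $T_1$ lies between the first and the $(K+1)$st arrival through $c$.

Deleting an arrival changes $T_1$ only if that arrival belongs to the unique circuit present at time $T_1$. This circuit has $s_1$ elements. After any single deletion, the new value of $T_1$ lies in $[T_1,T_2]$. By (8), ${\rm Var}\log T_1\le2/h$.

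*Step 3: fixed corpus sizes.* Put $t^*=\exp(\mathbb E\log T_1)$ and $k=\lceil\sqrt h\rceil$. By Steps 1 and 2, both $T_1/t^*$ and $T_k/t^*$ tend to one in probability.

Let $N_i$ be the total number of documents that have arrived by time $T_i$. It depends only on the sequence of paths, and $N_i>h$. Given $N_i$, the time $T_i$ is ${\rm Gamma}(N_i)$. Hence $N_1/t^*$ and $N_k/t^*$ also tend to one in probability.

For a corpus of size $m$, the event $X_c\ge i$ is the event $N_i\le m$. So $m_c$ is a median of $N_1$, and $m_c/t^*\to1$. Both assertions follow. ∎

### C.3 Proof of Lemma 4

For $1\le s\le b$, put

$$
\psi_h(s)=\mathbb E\,s^{O_h}\ge1,\qquad
\phi_h(s)=\mathbb E\big[s^{O_h}\big((b-1)O_h-1\big)\big].
$$

Then $\phi_0(s)=e^{\lambda(s-1)/b}\big((b-1)\lambda s/b-1\big)$. If $\Sigma$ is a sum of $b$ independent copies of $O_h$, then

$$
\phi_{h+1}(s)\ge\mathbb E\big[s^{\Sigma-1}\big((b-1)\Sigma-b\big)\big]=\frac bs\,\phi_h(s)\,\psi_h(s)^{b-1}.
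\tag{9}
$$

Indeed, the two integrands agree when $\Sigma\ge1$, and they equal $-1$ and $-b/s$ when $\Sigma=0$. At $s=b$, (9) is an equality.

*The case $\lambda<1/(b-1)$.* Here $\phi_0(b)<0$. We always have $\phi_h(b)\ge-1$. By (9), the products $\prod_{i<h}\psi_i(b)^{b-1}$ are bounded, so $\psi_h(b)\to1$. Hence $\mathbb P(O_h\ge1)\le\psi_h(b)-1\to0$.

*The case $\lambda>1/(b-1)$.* Choose $s\in(1,b)$ with $\phi_0(s)>0$. By (9), $\phi_h(s)\to\infty$.

Suppose that $\mathbb EO_h\le1$ for all $h$. Then $\mathbb P(O_{h+k}\ge2)\le1/2$. The variable $O_{h+k}+k$ stochastically dominates the maximum of $b^k$ independent copies of $O_h$. It follows that $\mathbb P(O_h\ge k+2)\le b^{-k}$ for all $h$ and $k$. Since $s<b$, this bounds $\phi_h(s)$ uniformly in $h$, a contradiction.

Thus $\mathbb EO_{h_0}>1$ for some $h_0$. For $h\ge h_0$, iterating the recursion subtracts at most $(b^{h-h_0}-1)/(b-1)$ in total. So $O_h$ stochastically dominates a sum of $b^{h-h_0}$ independent copies of $O_{h_0}-1$. These variables are bounded below and have positive mean. The Chernoff bound for the lower tail gives the claim. ∎

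### C.4 Proof of Theorem 1

(a) Take a node $u$ attaining the maximum in the definition of $m_r^*$. All its children except possibly one, $c^*$, satisfy $m_c\ge m_r^*$. There are boundedly many of them, so Lemma 3 gives $p\to1$ in Theorem 3. Since $K\to\infty$, the claim follows.

(b) Every node of depth $r$ has two children with $m_c\le m_r^*$. By Lemma 3, with probability tending to one all these children satisfy $X_c\ge\sqrt{J-r-1}$. For large $J$ they are then heavy, and $k_u\ge\sqrt{J-r-1}-r$ for all $|u|\le r$. Apply Theorem 4 conditionally on the paths, and sum its bound over the boundedly many nodes of depth at most $r$. ∎

### C.5 Proof of Theorem 2

(a) Choose $\lambda'$ with $\lambda<\lambda'<1/(b-1)$. With probability tending to one, the corpus can be embedded in a corpus of size ${\rm Poisson}(\lambda'I)$. By Lemma 4 and monotonicity, with probability tending to one every node of depth $3$ has $X_v\le1$. Every child of the root then has $X_c=0$. Apply Theorem 3 with $r=1$.

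(b) Choose $\lambda'$ with $1/(b-1)<\lambda'<\lambda$. With probability tending to one, the corpus contains one of size ${\rm Poisson}(\lambda'I)$. Let $\kappa$ be given by Lemma 4 for $\lambda'$.

For $|v|\le r+1$ we have $b^{J-|v|+1}\ge b^{C_1}J$. Choose $C_1$ so that $\kappa b^{C_1}\ge1+\log b$. A union bound over at most $b^J$ nodes shows that, with probability tending to one,

$$
X_v-1\ge\kappa\,b^{J-|v|+1}\ge J\qquad\text{for all }|v|\le r+1 .
$$

All these nodes are then heavy, and $k_u\ge\kappa b^{J-|u|}$. Apply Theorem 4 conditionally on the paths, and enlarge $C_1$ if necessary. ∎

### C.6 Proof of Proposition 1

*Lower bound.* For large $J$ we have $J^3\le K$. Build the priors of C.1 on $J^3$ words, reserving distinct words for $c^*$ and for the boundedly many nodes of depth at most $r$. The topics are independent and have densities on the simplex, so almost surely every $J^3$ of them are linearly independent. This replaces Step 3 of C.1. Steps 2 and 4 remain valid, and Lemma 4 gives $p\to1$ as in C.5(a).

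*Upper bound.* Call a set of documents *small* if it has at most $J^2/2$ members. Two small sets together use at most $J^3$ topics, so their rows in $Y$ have the same relations as their rows in $G$.

Let $L(A)$ be the row space of $Y_A$. Let $W(U)$ be the span of the topics in $U$, and put $W_u=W(\{a:a\preceq u\})$. By Lemma 1(b), for nonempty small cyclic sets $A$ and $A'$,

$$
L(A)=W(\mathcal V(A)),\qquad L(A)\cap L(A')=W\big(\mathcal V(A)\cap\mathcal V(A')\big).
\tag{10}
$$

For node sets of size at most $J^3/2$, inclusion of their spans is equivalent to inclusion of the sets.

Choose $h$ with $J^{3/2}\le b^h<bJ^{3/2}$. Below each node of depth $r+1$, fix one node $v$ of depth $J-h+1$. By Markov's inequality, Lemma 4 and Lemma 1(c), with probability tending to one all these sets $D_v$ are small and have nullity at least $J$. Work on this event. Their cores are then small cyclic sets of nullity at least $J$.

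Let $\mathcal F$ be the family of all intersections in (10) that have dimension at most $r$. It can be computed from $Y$. It contains every $W_u$ with $|u|\le r$, as one sees by taking two of the above cores under different children of $u$.

Every member of $\mathcal F$ is the span of a set of at most $r$ nodes that is closed under taking ancestors. If this set is not a single path, the member is a sum of strictly smaller spaces $W_u$. If it is a path, the smaller members inside it come from shorter initial segments and do not span it. Hence the $W_u$ are exactly the members of $\mathcal F$ that are not sums of strictly smaller members. Their inclusions give the top $r$ levels of the tree.

For each such $u$, choose the first small cyclic set $A$, in a fixed order, that has nullity at least $J$ and for which $W_u$ is the only space $W_v$ with $|v|=|u|$ contained in $L(A)$. One of the above cores qualifies. The last condition says that $A\subseteq D_u$, so the choice is almost surely determined by the paths.

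The space $R_u(A)=\{q:Y_A^\top q\in W_u\}$ can be computed from $Y$, and it has dimension at least $J$. Lemma 6 now gives estimates of all the $S_u$ that are consistent uniformly over the class. Taking differences and projecting onto the simplex, as in step 6 of the algorithm, completes the proof. ∎
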